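# Geometric ergodicity and transience of the local linearization for potentials with degenerate curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local linearization of the Langevin diffusion on $\mathbb R^k$ as a Markov chain. We give a criterion for geometric ergodicity, with weight $1+|x|^2$, that requires neither a positive definite second derivative nor an asymptotically radial Newton step. For a polynomial potential of degree at most four that tends to infinity, we show that this form of ergodicity holds if and only if the second derivative is bounded below, whatever the time-step. It also holds at every time-step for potentials that tend to infinity and are sums of a quadratic and of polynomials in single linear forms, each bounded below, of arbitrary and unequal degrees. On the other hand, the chain is transient at every time-step for a strongly convex polynomial of degree six in four variables, and for the quartic example left undecided by Hansen (2003).

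*Keywords:* geometric ergodicity; Langevin diffusions; local linearization; Markov chains; Newton's method; transience

## 1. Introduction

This paper concerns the long-run behaviour of a discrete-time approximation to the solution of

$$\mathrm dX(t)=-\nabla H(X(t))\,\mathrm dt+\sigma\,\mathrm dW(t),\tag{1}$$

where $H:\mathbb R^k\to\mathbb R$ is twice continuously differentiable, $\sigma>0$ and $W$ is a Brownian motion. The Euler scheme for (1) can be transient when $H$ grows faster than quadratically (Roberts and Tweedie 1996; Mattingly *et al.* 2002). The local linearization (Ozaki 1992; Stramer and Tweedie 1999) is an explicit alternative, in which $\nabla H$ is replaced during each step by its first-order Taylor polynomial.

Hansen (2003, Theorems 4.3 and 4.5) proved that the resulting chain is geometrically ergodic under two conditions at infinity. The matrix $\nabla^2H(x)$ must be uniformly positive definite, and $\nabla^2H(x)^{-1}\nabla H(x)$ must be asymptotically a suitable multiple of $x$. His Theorem 4.10 verifies both for potentials whose leading term is a homogeneous polynomial with positive definite second derivative away from 0. Already $x_1^4+x_2^4$ violates the first condition, and $x_1^6+x_2^4+|x|^2$ violates the second. For $x_1^4+x_2^4-x_1^2x_2^2$ he left open whether the chain is ergodic at all.

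We know of no later weakening of these conditions for potentials with unbounded second derivative. Dalalyan (2017) gives error bounds for the scheme when $H$ is strongly convex with Lipschitz gradient and Lipschitz second derivative. Durmus *et al.* (2017) study modified versions by means of Hansen's one-step drift condition. Fukasawa *et al.* (2026) find the limiting law of the error on a finite time interval.

Our general result is Theorem 4.2, which contains Hansen's theorems and allows single steps that expand by a large factor. We apply it to two classes of potentials, in both cases for all time-steps.

- Theorem 4.5 treats sums $q(x)+\sum_j f_j(A_jx)$. The $A_j$ are arbitrary linear maps, and the $f_j$ may be any potentials of Hansen's polynomial class, of unequal degrees above two. The term $q$ has bounded second derivative and is asymptotically a positive definite quadratic along the common kernel of the $A_j$. Hansen's Theorem 4.10 is the case of a single term.
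- Theorem 4.9 treats all polynomials of degree at most four that tend to infinity. For these, the chain is geometrically ergodic with weight $1+|x|^2$ exactly when $\nabla^2H$ is bounded below.

In Section 5 we show that Hansen's example is transient. We also show that the degree four in Theorem 4.9 cannot be raised, even for strongly convex polynomials.

## 2. The local linearization

Put $M(x)=\nabla^2H(x)$, and let $\lambda_{\min}(x)$ be its least eigenvalue. We write $n(x)=x/|x|$ and $V_2(x)=1+|x|^2$. Inequalities between symmetric matrices refer to quadratic forms, and $C,C'$ denote constants whose values may change.

**Definition 2.1.** *The local linearization with time-step $h>0$ is the Markov chain with kernel $Q_h(x,\cdot)=N(\xi(x),\Sigma(x))$, where $\xi(x)=x+K(x)$ and*

$$K(x)=-\int_0^h e^{-sM(x)}\,\mathrm ds\,\nabla H(x),\qquad \Sigma(x)=\sigma^2\int_0^h e^{-2sM(x)}\,\mathrm ds .$$

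The next lemma writes $K$ as a regularized Newton step, in the manner of Marquardt (1963).

**Lemma 2.2.** *If $\lambda_{\min}$ is bounded below, then $\Sigma$ is bounded, and there are constants $\eta,\tau>0$ and symmetric matrices $T(x)$ such that*

$$(M(x)+T(x))K(x)=-\nabla H(x),\qquad 0\le T(x)\le\tau I,\qquad M(x)+T(x)\ge\eta I.\tag{2}$$

**Proof.** Let $\lambda_{\min}\ge-L$ with $L>0$. Then $\Sigma\le\sigma^2he^{2hL}I$. The function $\varphi(\lambda)=\int_0^he^{-s\lambda}\,\mathrm ds$ is positive and decreasing, and $1/\varphi(\lambda)=\lambda+1/\varphi(-\lambda)$. Put $T=\varphi(-M)^{-1}$, so that $M+T=\varphi(M)^{-1}$. Then (2) holds with $\tau=1/\varphi(L)$ and $\eta=1/\varphi(-L)$. □

## 3. Limit paths of Gaussian transition probabilities

In this section $Q(x,\cdot)=N(\xi(x),\Sigma(x))$ is any Gaussian kernel with $\xi$ continuous and $\Sigma$ continuous, bounded and positive definite. We assume that, for some $a\ge1$,

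$$|\xi(x)|\le a(1+|x|).\tag{3}$$

Deducing stability of a chain from that of a noiseless or rescaled system is a standard idea (Chan and Tong 1985; Cline and Pu 1999; Fort *et al.* 2008), as is the use of drift over several steps (Meyn and Tweedie 1994). We need a version in which the rescaled dynamics may be multivalued.

**Definition 3.1.** *A pair $(u,u')$ is a limit step if there are $t_n\to\infty$ and $x_n\in\mathbb R^k$ with $x_n/t_n\to u$ and $\xi(x_n)/t_n\to u'$. A limit path is a sequence $(u_i)_{i\ge0}$ in which every $(u_i,u_{i+1})$ is a limit step.*

The limit steps form a closed cone. By (3), they satisfy $|u'|\le a|u|$, and every $u$ is the first entry of one. Hence any sequence of limit paths with bounded starting points has a subsequence converging termwise to a limit path.

**Theorem 3.2.** *If $\inf_i|u_i|=0$ for every limit path, then $Q$ is $V_2$-geometrically ergodic.*

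**Proof.** There is an $N$ such that every limit path with $|u_0|=1$ has $|u_i|<1/2$ for some $i\le N$. Otherwise, termwise convergence would produce a limit path with $|u_i|\ge1/2$ for all $i$. By scaling and iteration, every limit path satisfies $|u_i|\le a^N2^{-\lfloor i/N\rfloor}|u_0|$. Fix $m\ge1$ such that $|u_m|\le|u_0|/2$ for all limit paths.

Construct the chain started at $x$ by $X^x_{i+1}=\xi(X^x_i)+\Sigma(X^x_i)^{1/2}\zeta_{i+1}$, with independent standard Gaussian vectors $\zeta_i$. Then

$$|X_i^x|\le C(1+|x|+|\zeta_1|+\dots+|\zeta_m|),\qquad i\le m.\tag{4}$$

Let $|x_n|\to\infty$ and fix the values of the $\zeta_i$. Since $\Sigma$ is bounded, every accumulation point of $(X_0^{x_n},\dots,X_m^{x_n})/|x_n|$ is the beginning of a limit path. Thus $\limsup_n|X_m^{x_n}|/|x_n|\le1/2$. By (4) and the reverse Fatou lemma,

$$\limsup_{|x|\to\infty}Q^mV_2(x)/V_2(x)\le 1/4.$$

As $Q^mV_2$ is locally bounded, $Q^mV_2\le V_2/2+b$ for some $b$.

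Put $V=\sum_{i=0}^{m-1}2^{i/m}Q^iV_2$. Then $V_2\le V\le CV_2$ and

$$QV=2^{-1/m}(V-V_2+2Q^mV_2)\le2^{-1/m}V+2b .$$

Since $V(x)\to\infty$ for $|x|\to\infty$, this is a geometric drift towards a compact set, and Theorem A.1 applies. □

The hypothesis can be checked on one subspace at a time.

**Lemma 3.3.** *Let $\mathbb R^k=Z_0\supset Z_1\supset\dots\supset Z_\nu=\{0\}$ be subspaces. Suppose that, for each $l\ge1$, every limit path contained in $Z_{l-1}$ satisfies $\operatorname{dist}(u_i,Z_l)\to0$. Then $\inf_i|u_i|=0$ for every limit path.*

**Proof.** Suppose that a limit path in $Z_{l-1}$ is bounded away from 0. For each $n$, choose $i_n\ge n$ with $|u_{i_n}|\le2\inf_{i\ge n}|u_i|$. The limit paths $(u_{i_n+i}/|u_{i_n}|)_{i\ge0}$ start on the unit sphere, and all their terms have norm at least $1/2$. Their distance to $Z_l$ tends to 0 with $n$. A subsequence therefore converges to a limit path in $Z_l$ that is bounded away from 0. By induction we reach such a path in $Z_\nu=\{0\}$, which is impossible. □

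## 4. Ergodicity of the local linearization

We return to $Q_h$. The following definition covers directions in which the potential is only quadratic.

**Definition 4.1.** *Let $Z$ be a subspace with orthogonal projection $\Pi$. We call $H$ asymptotically quadratic along $Z$ if $\Pi M(x)$ is bounded and the restriction of $\Pi M(x)$ to $Z$ converges, for $|x|\to\infty$, to a positive definite operator $S_0$ on $Z$.*

Every potential has this property for $Z=\{0\}$.

**Theorem 4.2.** *Suppose that $\lambda_{\min}$ is bounded below and that (3) holds. Suppose also that there are subspaces $\mathbb R^k=Z_0\supset\dots\supset Z_\nu$ such that*

1. *for each $l\ge1$, every limit path contained in $Z_{l-1}$ satisfies $\operatorname{dist}(u_i,Z_l)\to0$;*
2. *$H$ is asymptotically quadratic along $Z_\nu$.*

*Then $Q_h$ is $V_2$-geometrically ergodic.*

**Proof.** By Lemmas 2.2 and 3.3 and Theorem 3.2, it suffices to show that limit paths in $Z=Z_\nu$ tend to 0. Let $(u,u')$ be a limit step with $u,u'\in Z$ and $u\ne0$, given by sequences $x_n,t_n$. The map $\Pi\nabla H$ is Lipschitz, so

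$$\Pi\nabla H(x_n)=\Pi\nabla H(t_nu)+o(t_n)=\int_0^{t_n}\Pi M(su)u\,\mathrm ds+o(t_n)=t_nS_0u+o(t_n).$$

Along a subsequence, the restriction of $\Pi T(x_n)$ to $Z$ converges to an operator $T_0$ with $0\le T_0\le\tau I$. Apply $\Pi/t_n$ to (2) and pass to the limit. This gives $(S_0+T_0)(u'-u)=-S_0u$, or equivalently

$$S_0^{1/2}u'=(I+T_1)^{-1}T_1\,S_0^{1/2}u,\qquad T_1=S_0^{-1/2}T_0S_0^{-1/2}.$$

If $\alpha>0$ is the least eigenvalue of $S_0$, then $0\le T_1\le(\tau/\alpha)I$. Hence $|S_0^{1/2}u'|\le\frac{\tau}{\tau+\alpha}|S_0^{1/2}u|$. □

**Remark 4.3.** Suppose that $\lambda_{\min}(x)\ge\alpha>0$ for large $|x|$, and that

$$M(x)^{-1}\nabla H(x)=c(x)x+o(|x|),\qquad 0<c_-\le c(x)\le c_+<2.$$

These conditions hold under either of Theorems 4.3 and 4.5 of Hansen (2003). They give

$$\xi(x)=\{I-c(x)(I-e^{-hM(x)})\}x+o(|x|),$$

and the matrix in braces has its spectrum in $[1-c_+,\,1-c_-(1-e^{-h\alpha})]$. Thus (3) holds, and all limit steps contract by a common factor. Both theorems therefore follow from Theorem 4.2 with $\nu=1$ and $Z_1=\{0\}$.

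### 4.1. Sums of potentials of different degrees

**Definition 4.4.** *For real $d>2$, let $\mathcal H_d$ be the class of twice continuously differentiable functions $f$, on any Euclidean space, such that for some $\gamma>0$ and all large $|y|$,*

$$\gamma|y|^{d-2}I\le\nabla^2f(y)\le\gamma^{-1}|y|^{d-2}I,$$

*and such that $\nabla^2f(y)y-(d-1)\nabla f(y)=o(|y|^{d-1})$ for $|y|\to\infty$.*

Hansen's class $\mathcal P_d$ consists of the functions $p+r$, with $p$ a homogeneous polynomial of degree $d$ and $\|\nabla^2r(y)\|=o(|y|^{d-2})$. His subclass $\mathcal P_d^+$ also requires $\nabla^2p(y)$ to be positive definite for $y\ne0$. For $d>2$, Euler's identity $\nabla^2p(y)y=(d-1)\nabla p(y)$ shows that $\mathcal P_d^+\subset\mathcal H_d$. The class $\mathcal H_d$ also contains $|y|^d$ for every real $d>2$.

**Theorem 4.5.** *Let*

$$H(x)=q(x)+\sum_{j=1}^Jf_j(A_jx),$$

*where $J\ge0$, the $A_j$ are linear maps, $f_j\in\mathcal H_{d_j}$, and $q$ is twice continuously differentiable with $\nabla^2q$ bounded. Suppose that $q$ is asymptotically quadratic along $Z=\bigcap_j\ker A_j$. Then $Q_h$ is $V_2$-geometrically ergodic for every $h>0$.*

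Hansen's Theorem 4.10 is the case $J=1$, $A_1=I$, $q=0$ when $d>2$, and the case $J=0$ when $d=2$. The first part of the proof is related to the uniform bounds on weighted projections of Stewart (1989) and Todd (1990).

**Proof.** Each $\nabla^2f_j$ is bounded below, and hence so is $\lambda_{\min}$. Choose $\kappa$ large and $\gamma>0$ small, so that $W_j=\nabla^2f_j+\kappa I$ satisfies

$$\gamma(1+|y|)^{d_j-2}I\le W_j(y)\le\gamma^{-1}(1+|y|)^{d_j-2}I$$

for all $y$ and $j$. With $c_j=1/(d_j-1)$, Definition 4.4 gives

$$\nabla f_j(y)=W_j(y)\{c_jy+e_j(y)\},$$

where $e_j$ is continuous and $e_j(y)=o(|y|)$. Equation (2) becomes

$$\sum_jA_j^{\mathrm T}W_j(A_jx)\{A_jK(x)+c_jA_jx+e_j(A_jx)\}=-B(x)K(x)-\nabla q(x),$$

where $B=T+\nabla^2q-\kappa\sum_jA_j^{\mathrm T}A_j$ is bounded.

Consider any sequences with $t_n\to\infty$, $x_n/t_n\to u$ and $K(x_n)/t_n\to w$. Write $W_{j,n}=W_j(A_jx_n)$. Dividing by $t_n$ and taking the inner product with a fixed vector $v$, we obtain

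$$\sum_j\langle W_{j,n}y_{j,n},A_jv\rangle=O(1),\qquad\text{where } y_{j,n}\to A_j(w+c_ju).\tag{5}$$

The $j$th term vanishes if $A_jv=0$. If instead $y_{j,n}\to A_jv\ne0$, the two-sided bound on $W_j$ shows that, for large $n$,

$$\langle W_{j,n}y_{j,n},A_jv\rangle\ge\tfrac12\gamma(1+|A_jx_n|)^{d_j-2}|A_jv|^2.\tag{6}$$

We first prove (3). If it fails, there are $x_n$ such that $t_n=|K(x_n)|$ satisfies $t_n/(1+|x_n|)\to\infty$ and $K(x_n)/t_n\to v$, a unit vector. Apply (5) with $u=0$ and $w=v$. By (6), the sequence $A_jx_n$ is bounded for each $j$ with $A_jv\ne0$. Consequently $M(x_n)v$ is bounded and $\langle\nabla H(x_n),v\rangle=O(1+|x_n|)$. Then (2) gives the contradiction

$$\eta\le\langle(M+T)(x_n)v,v\rangle=\langle(M+T)(x_n)v,K(x_n)/t_n\rangle+o(1)=-\langle\nabla H(x_n),v\rangle/t_n+o(1)\to0.$$

Next, let $D_1>\dots>D_\nu$ be the distinct values of the $d_j$. Put $Z_0=\mathbb R^k$ and

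$$Z_l=\bigcap_{j:\,d_j\ge D_l}\ker A_j.$$

Let $(u,u')$ be a limit step with both entries in $Z_{l-1}$. Put $c=1/(D_l-1)$, and apply (5) with $w=u'-u$ and $v=u'-(1-c)u$.

Since $v\in Z_{l-1}$, the terms with $d_j>D_l$ vanish. The terms with $d_j<D_l$ are $O(t_n^{d_j-2})=o(t_n^{D_l-2})$. For $d_j=D_l$ we have $y_{j,n}\to A_jv$, so (6) yields

$$\sum_{j:\,d_j=D_l}(1+|A_jx_n|)^{D_l-2}|A_jv|^2=o(t_n^{D_l-2}).$$

Hence $|A_ju|^{D_l-2}|A_jv|^2=0$ for each such $j$. In other words,

$$A_ju\ne0\quad\Longrightarrow\quad A_ju'=(1-c)A_ju .$$

Along a limit path in $Z_{l-1}$, the sequence $A_ju_i$ is therefore either identically zero or, from its first non-zero term onwards, multiplied by $1-c\in\,]0,1[$ at every step. In both cases it tends to 0. Thus $\operatorname{dist}(u_i,Z_l)\to0$.

Finally, $Z_\nu=Z$, and $\Pi M=\Pi\nabla^2q$ for the projection $\Pi$ onto $Z$. So $H$ is asymptotically quadratic along $Z_\nu$, and Theorem 4.2 applies. □

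**Corollary 4.6.** *Let $H(x)=q(x)+\sum_jf_j(\langle a_j,x\rangle)$, where $q$ is a polynomial of degree at most two and the $f_j$ are polynomials in one variable that are bounded below. If $H(x)\to\infty$ for $|x|\to\infty$, then $Q_h$ is $V_2$-geometrically ergodic for every $h>0$.*

**Proof.** Absorb the $f_j$ of degree at most two into $q$. Each remaining $f_j$ has even degree $d_j\ge4$ and a positive leading coefficient, so it belongs to $\mathcal H_{d_j}$. On the common kernel $Z$ of the remaining linear forms, $H-q$ is constant. Hence $q$ tends to infinity on $Z$, and $\nabla^2q$ is positive definite there. □

The corollary covers lattice potentials $\sum_iU(x_i)+\sum_{i\sim j}U'(x_i-x_j)$ that tend to infinity, where $U$ and $U'$ are any two polynomials bounded below. They may have several wells and different degrees.

**Example 4.7.** Let $H(x)=x_1^4+x_2^4+bx_1x_2$. At $x=(R,0)$, the matrix $M$ has rows $(12R^2,b)$ and $(b,0)$, and $T\to\operatorname{diag}(0,1/h)$ for $R\to\infty$. Solving (2) gives

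$$\xi(R,0)/R\to\tfrac23(1,-hb).$$

If $h^2b^2>5/4$, the one-step drift condition for $V_2$ used by Hansen (2003, Lemma 3.2) fails, and the expansion factor grows without bound with $h|b|$. Nevertheless, $Q_h$ is $V_2$-geometrically ergodic by Corollary 4.6.

### 4.2. Polynomials of degree four

For quartic polynomials no decomposition into a sum is needed. The reason is the following property of their leading terms.

**Lemma 4.8.** *Let $F$ be a symmetric 4-linear form such that $\Phi(u,v)=F(u,u,v,v)\ge0$ for all $u,v$. If $\Phi(u,v)=0$, then for all $w$,*

$$\Phi(u+v,w)\ge\tfrac12\{\Phi(u,w)+\Phi(v,w)\}.$$

**Proof.** The polynomial $s\mapsto\Phi(u+sw,v+sw)$ is non-negative and vanishes at 0. Its coefficient of $s^2$ is therefore non-negative, that is,

$$\Phi(u,w)+\Phi(v,w)+4F(u,v,w,w)\ge0.$$

Combine this with $\Phi(u+v,w)=\Phi(u,w)+\Phi(v,w)+2F(u,v,w,w)$. □

**Theorem 4.9.** *Let $H$ be a polynomial on $\mathbb R^k$ of degree at most four, with $H(x)\to\infty$ for $|x|\to\infty$. The following are equivalent:*

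(a) *$\lambda_{\min}$ is bounded below;*

(b) *$Q_h$ is $V_2$-geometrically ergodic for every $h>0$;*

(c) *$Q_h$ is $V_2$-geometrically ergodic for some $h>0$.*

*The implication from (c) to (a) holds for polynomials of any degree.*

**Proof.** Clearly (b) implies (c). Assume (c). Taking $n=1$ in the definition of $V_2$-geometric ergodicity gives $\operatorname{tr}\Sigma\le Q_hV_2\le CV_2$. Where $\lambda_{\min}(x)\le0$, we have

$$\operatorname{tr}\Sigma(x)\ge\tfrac12\sigma^2he^{-h\lambda_{\min}(x)}.$$

Hence $-\lambda_{\min}(x)\le C\log(2+|x|)$ for all $x$. The non-decreasing function

$$R\mapsto\max\{-\langle M(x)v,v\rangle:\ |x|\le R,\ |v|=1\}$$

is semi-algebraic and grows at most logarithmically. It is bounded above by Theorem A.2, which proves (a).

Now assume (a), say $\lambda_{\min}\ge-L$ with $L>0$. Write

$$H(x)=\tfrac1{12}F(x,x,x,x)+\tfrac16G(x,x,x)+\tfrac12\langle Sx,x\rangle+\langle b,x\rangle+H(0),$$

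with $F$, $G$ and $S$ symmetric. With $\Phi$ as in Lemma 4.8,

$$\langle M(x)v,v\rangle=\Phi(x,v)+G(x,v,v)+\langle Sv,v\rangle.$$

Put $L_1=L+\|S\|$. Replacing $x$ by $sx$ shows that $s^2\Phi(x,v)+sG(x,v,v)+L_1|v|^2\ge0$ for all real $s$. Thus $\Phi\ge0$, and

$$G(x,v,v)^2\le4L_1\Phi(x,v)|v|^2,\qquad G(x,x,v)^2\le4L_1\Phi(x,v)|x|^2.\tag{7}$$

The first inequality is the discriminant condition. The second follows from it by interchanging $x$ and $v$, since $\Phi(x,v)=\Phi(v,x)$.

Put $w=w(x)=\xi(x)-\frac23x$. By (2), $(M+T)w=\frac13Mx-\nabla H+\frac13Tx$. The terms involving $F$ cancel on the right, and the second inequality in (7) gives

$$\langle(M+T)w,w\rangle=-\tfrac16G(x,x,w)+\langle\tfrac13Tx-\tfrac23Sx-b,\,w\rangle\le C(1+|x|)\{\Phi(x,w)+|w|^2\}^{1/2}.$$

The left-hand side is at least $\eta|w|^2$. By the first inequality in (7), it is also at least $\frac12\Phi(x,w)-3L_1|w|^2$. It therefore dominates a positive multiple of $\Phi(x,w)+|w|^2$, and we conclude that

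$$\Phi(x,w(x))+|w(x)|^2\le C'(1+|x|)^2.\tag{8}$$

This proves (3). Dividing (8) by $t_n^4$ shows that every limit path satisfies

$$u_{i+1}=\tfrac23u_i+v_i,\qquad\Phi(u_i,v_i)=0.\tag{9}$$

Let $\mathcal N(u)=\{v:\Phi(u,v)=0\}$. This is a subspace, being the kernel of the positive semi-definite form $F(u,u,\cdot,\cdot)$. Let $Z=\{z:\Phi(z,z)=0\}$. For $z\in Z$, Lemma 4.8 with $u=z$ and $v=-z$ shows that $\Phi(z,y)=0$ for all $y$. Thus $Z=\bigcap_y\mathcal N(y)$ is a subspace.

For $z\in Z$ we have $F(y,y,z,\cdot)=0$ for all $y$, and (7) gives $G(z,y,y)=0$ for all $y$. By polarization, $F(z,\cdot,\cdot,\cdot)=0$ and $G(z,\cdot,\cdot)=0$. It follows that $M(x)z=Sz$ for all $x$, and that

$$H(z)=\tfrac12\langle Sz,z\rangle+\langle b,z\rangle+H(0),\qquad z\in Z.$$

Since $H$ tends to infinity, $S$ is positive definite on $Z$. So $H$ is asymptotically quadratic along $Z$.

Finally, (9) and Lemma 4.8 give

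$$\mathcal N(u_{i+1})\subset\mathcal N(u_i)\cap\mathcal N(v_i).$$

The subspaces $\mathcal N(u_i)$ decrease, so they are eventually constant. From then on,

$$v_i\in\mathcal N(u_i)=\mathcal N(u_{i+1})\subset\mathcal N(v_i),$$

which means that $v_i\in Z$. By (9), $\operatorname{dist}(u_i,Z)$ is then multiplied by $2/3$ at each step. Theorem 4.2, with $\nu=1$ and $Z_1=Z$, gives (b). □

## 5. Transience of the local linearization

We call $Q_h$ transient if, from every starting point, the expected number of visits to each compact set is finite. In that case $|X_n|\to\infty$ almost surely, and there is no invariant probability measure.

**Lemma 5.1.** *Let $E$ be a Borel set whose intersection with the complement of each ball has positive Lebesgue measure. Suppose that, for some $b$ and all $x\in E$ of sufficiently large norm,*

$$Q_h(x,\{y\in E:|y|\ge2|x|\})\ge1-b/|x|.$$

*Then $Q_h$ is transient.*

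**Proof.** Given a compact set $B$, take $\rho>\sup_{x\in B}|x|$ large. Start the chain in $E_\rho=E\cap\{|x|\ge\rho\}$. With probability at least $1-\sum_{i\ge0}b/(2^i\rho)\ge1/2$, it remains in $E$ and at least doubles its norm at every step.

The transition density is continuous and positive, so $\delta=\inf_{x\in B}Q_h(x,E_\rho)>0$. Each visit to $B$ is therefore the last one with conditional probability at least $\delta/2$. The expected number of visits is at most $2/\delta$. □

### 5.1. Leading terms that are not convex

**Theorem 5.2.** *Let $H=p+r\in\mathcal P_d$ with $d>2$. Suppose that there is a non-empty compact set $D\subset S^{k-1}$ with the following property. For each $\theta\in D$, the least eigenvalue $\mu(\theta)$ of $\nabla^2p(\theta)$ is negative, and all corresponding unit eigenvectors lie in the interior of $D$ relative to $S^{k-1}$. Then $Q_h$ is transient for every $h>0$.*

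**Proof.** By compactness, there is an $\varepsilon>0$ such that $\mu\le-3\varepsilon$ on $D$ and

$$\theta\in D,\quad|w|=1,\quad\langle\nabla^2p(\theta)w,w\rangle\le\mu(\theta)+2\varepsilon\quad\Longrightarrow\quad w\in D.\tag{10}$$

Let $x=\rho\theta$, with $\theta\in D$ and $\rho$ large. All estimates below are uniform in $\theta$. We have $M(x)=\rho^{d-2}(\nabla^2p(\theta)+o(1))$ and $|\nabla H(x)|\le C\rho^{d-1}$. Put

$$\lambda=\lambda_{\min}(x),\qquad \lambda'=\lambda+\varepsilon\rho^{d-2}<0.$$

Let $v$ be a unit eigenvector for $\lambda$, and let $\Pi$ be the spectral projection of $M(x)$ for the eigenvalues that are at least $\lambda'$.

The next state is $Y=\xi(x)+\Sigma(x)^{1/2}\zeta$, with $\zeta$ standard Gaussian. The variable $\langle Y,v\rangle$ is Gaussian with standard deviation $s\ge C^{-1}e^{-h\lambda}\rho^{1-d/2}$. Whatever its mean, the event

$$|\langle Y,v\rangle|\ge s/\rho,\qquad|\zeta|\le\rho$$

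has probability at least $1-1/\rho-k/\rho^2$. On this event,

$$|Y|\ge C^{-1}e^{-h\lambda}\rho^{-d/2}\ge2\rho,\qquad|\Pi Y|\le Ce^{-h\lambda'}\rho^{d-1}.$$

Hence $w=n(Y)$ satisfies $|\Pi w|\le C'\rho^{3d/2-1}\exp(-h\varepsilon\rho^{d-2})\to0$, and

$$\langle M(x)w,w\rangle\le\lambda'+2\|M(x)\|\,|\Pi w|^2=\rho^{d-2}(\mu(\theta)+\varepsilon+o(1)).$$

By (10), $w\in D$ when $\rho$ is large. Since $D$ has non-empty interior, Lemma 5.1 applies to $E=\{x\ne0:n(x)\in D\}$. □

**Example 5.3.** Let $H(x)=x_1^4+x_2^4+\beta x_1^2x_2^2$, with $\beta>-2$. The value $\beta=-1$ is Example 4.11 of Hansen (2003). We claim that, for every $h>0$, the chain is $V_2$-geometrically ergodic if $0\le\beta\le6$, and transient otherwise.

For $0\le\beta\le6$, the diagonal entries of $M$ are non-negative and $\det M\ge12(6-\beta)(2+\beta)x_1^2x_2^2\ge0$. So Theorem 4.9 applies.

For $-2<\beta<0$, choose $t_0\in\,]0,1[$ with $12t_0^2+2\beta<0$. For $|t|\le t_0$, the matrix

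$$M(1,t)=\begin{pmatrix}12+2\beta t^2&4\beta t\\4\beta t&12t^2+2\beta\end{pmatrix}$$

has least eigenvalue $\mu<0$. The corresponding eigenvectors are the multiples of $(s,1)$, where

$$|s|=\frac{4|\beta t|}{12+2\beta t^2-\mu}<t_0.$$

The same holds with the coordinates interchanged. Theorem 5.2 therefore applies to the set $D$ of unit vectors with $|x_2|\le t_0|x_1|$ or $|x_1|\le t_0|x_2|$.

For $\beta>6$, a rotation through $\pi/4$ turns $H$ into a positive multiple of the potential with parameter $(12-2\beta)/(2+\beta)\in\,]-2,0[$. So Theorem 5.2 applies again.

### 5.2. A strongly convex polynomial of degree six

Index the coordinates of $\mathbb R^4$ by $0,1,2,3$ modulo 4. For $\varepsilon>0$, put $g(y_1,y_2)=y_1^6+y_2^6+\varepsilon(y_1^2+y_2^2)^3$ and

$$H(x)=g(x_0,x_2)+g(x_1,x_3)-\sum_{i=0}^3x_i^4x_{i+1}+|x|^4+|x|^2.\tag{11}$$

Without the terms of degree five, this potential would be covered by Theorem 4.5.

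**Theorem 5.4.** *The potential (11) satisfies $\lambda_{\min}(x)\ge2+2|x|^2$. If $\varepsilon>0$ is sufficiently small, then $Q_h$ is transient for all $h>0$ and $\sigma>0$.*

**Proof.** The second derivative of $x_i^4x_{i+1}$ in a direction $v$ is

$$12x_i^2x_{i+1}v_i^2+8x_i^3v_iv_{i+1}\le26x_i^4v_i^2+2x_{i+1}^2v_i^2+2x_i^2v_{i+1}^2 .$$

The sum over $i$ is at most $26\sum_ix_i^4v_i^2+2|x|^2|v|^2$. The other terms of (11) contribute at least $30\sum_ix_i^4v_i^2+(4|x|^2+2)|v|^2$. This proves the bound on $\lambda_{\min}$.

Both $H$ and $Q_h$ are invariant under cyclic shifts of the coordinates. We will find a region in which each step shifts the largest coordinate by one place and roughly squares it. For $R\ge1$ and $z\in\mathbb R^3$, put

$$x(R,z)=(R,\ z_1R^{1/2},\ z_2R,\ z_3R^{1/2}).$$

Write the Newton step at this point as

$$\delta=-M^{-1}\nabla H=(Ra_0,\ R^2a_1,\ Ra_2,\ R^2a_3).$$

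Let $g_i$ and $g_{ij}$ denote partial derivatives of $g$ at $(1,z_2)$, and let $\tilde g_{ij}$ denote those at $(z_1,z_3)$. In the system $M\delta=-\nabla H$, divide rows 0 and 2 by $R^5$, and rows 1 and 3 by $R^4$. Up to errors $O(1/R)$ in the coefficients and right-hand sides, uniformly for bounded $z$, the rows become

$$\begin{aligned}
g_{11}a_0-4a_1+g_{12}a_2&=-g_1,\\
-4a_0+s_1a_1+\tilde g_{12}a_3&=1,\\
g_{12}a_0+g_{22}a_2-4z_2^3a_3&=-g_2,\\
\tilde g_{12}a_1-4z_2^3a_2+s_3a_3&=z_2^4,
\end{aligned}\tag{12}$$

where

$$s_1=\tilde g_{11}-12z_1^2z_2+4+4z_2^2,\qquad s_3=\tilde g_{22}-12z_3^2+4+4z_2^2.$$

From now on, $a_i=a_i(z)$ denotes the solution of the limiting system (12). Where this system is non-singular and $a_1>0$, define the smooth map

$$\Psi(z)=\left(\frac{z_2+a_2}{\sqrt{a_1}},\ \frac{a_3}{a_1},\ \frac{1+a_0}{\sqrt{a_1}}\right).$$

We show that $\Psi$ has an attracting fixed point.

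Take $z_1=z_2=0$ and $3\le z_3\le4$. Then $g_2=g_{12}=\tilde g_{12}=0$, and

$$g_1=6(1+\varepsilon),\quad g_{11}=30(1+\varepsilon),\quad g_{22}=6\varepsilon,\quad s_1=4+6\varepsilon z_3^4,\quad s_3\ge1.$$

The system is non-singular there. With $\kappa=2/(15(1+\varepsilon))$, its solution is

$$a_2=a_3=0,\qquad a_1=\frac1{5(4-4\kappa+6\varepsilon z_3^4)},\qquad a_0=-\frac15+\kappa a_1 .$$

Thus $\Psi(0,0,z_3)=(0,0,\psi_\varepsilon(z_3))$. For $\varepsilon\to0$, the function $\psi_\varepsilon$ converges in $C^1[3,4]$ to the constant $\frac{21}{26}\sqrt{52/3}\in\,]3,4[$. For small $\varepsilon$, the map $\Psi$ therefore has a fixed point $z^*=(0,0,z_3^*)$, and $\psi_\varepsilon'(z_3^*)\to0$ for $\varepsilon\to0$.

We next compute the derivative of $\Psi$ at $z^*$, using that the mixed second derivative of $g$ is $24\varepsilon y_1y_2(y_1^2+y_2^2)$.

- On the plane $z_2=0$, the third equation of (12) gives $a_2=0$, so $\Psi_1=0$. The fourth gives $\Psi_2=-\tilde g_{12}/s_3$. Hence $\partial_1\Psi_1=\partial_3\Psi_1=\partial_3\Psi_2=0$, and $\partial_1\Psi_2=-24\varepsilon(z_3^*)^3/s_3=O(\varepsilon)$.
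- On the plane $z_1=0$, the fourth equation gives $a_3=O(|z_2|^3)$. Hence $\partial_2\Psi_2=0$.
- Differentiating the third equation with respect to $z_2$ gives $24\varepsilon a_0+6\varepsilon\,\partial_2a_2=-6\varepsilon$. Hence $\partial_2\Psi_1=-4a_0/\sqrt{a_1}=O(1)$.

The eigenvalues of the derivative are thus $\psi_\varepsilon'(z_3^*)$ and $\pm(\partial_1\Psi_2\,\partial_2\Psi_1)^{1/2}$, and all three tend to 0 with $\varepsilon$. Fix $\varepsilon$ so that they have modulus less than 1. This choice does not involve $h$ or $\sigma$. In a suitable norm, there is then a closed ball $U$ about $z^*$ that $\Psi$ maps into its interior, and on which (12) is non-singular and $a_1>0$.

Let $x=x(R,z)$, with $z\in U$ and $R$ large. The matrix of (12) has a uniformly bounded inverse on $U$, so the rescaled Newton step differs from $a(z)$ by $O(1/R)$. Moreover,

$$\xi(x)=x+\delta-e^{-hM(x)}\delta,\qquad |e^{-hM(x)}\delta|\le CR^2e^{-2hR^2}.$$

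Every $y$ with $|y-\xi(x)|\le1$ therefore satisfies, uniformly for $z\in U$,

$$y=\big(R(1+a_0+o(1)),\ R^2(a_1+o(1)),\ R(z_2+a_2+o(1)),\ R^2(a_3+o(1))\big).$$

It follows that $(y_1,y_2,y_3,y_0)=x(R',z')$, with $R'=y_1\ge2|x|$ and $z'=\Psi(z)+o(1)\in U$.

Finally, $\Sigma(x)\le\sigma^2I/(2\lambda_{\min}(x))$. By Chebyshev's inequality, the next state is within distance 1 of $\xi(x)$ with probability at least $1-\operatorname{tr}\Sigma(x)\ge1-\sigma^2/|x|^2$. Lemma 5.1 now applies to the union $E$ of the four cyclic shifts of $\{x(R,z):R\ge1,\ z\in U\}$. □

A non-constant polynomial of odd degree is unbounded below, so four is the largest degree for which Theorem 4.9 holds in every dimension. Examples of divergence for Newton-type methods in optimization are known; see Mascarenhas (2014). The points of interest here are that the potential is a strongly convex polynomial, and that the escape survives the noise at every time-step.

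## 6. Concluding remarks

For quartic polynomials that tend to infinity, a lower bound on the second derivative decides $V_2$-geometric ergodicity of the local linearization. In higher degrees the bound remains necessary, and Theorem 4.5 gives a large class in which the chain is ergodic. Theorem 5.4 shows that some structural condition of this kind is needed, since even $\lambda_{\min}(x)\to\infty$ does not prevent transience. In that example and in Example 5.3 the diffusion itself is geometrically ergodic, by criterion (12) of Hansen (2003).

Two limitations should be noted. Our proofs use compactness and give no explicit rate of convergence. Also, when $\lambda_{\min}$ is unbounded below, Theorem 4.9 excludes only $V_2$-geometric ergodicity. We have proved transience in that case under the hypothesis of Theorem 5.2, and we have not decided whether weaker forms of ergodicity can occur otherwise.

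## Appendix: Two standard results

Let $V\ge1$, and put $\|\mu\|_V=\sup_{|f|\le V}|\mu(f)|$ for a signed measure $\mu$. A kernel $Q$ is *$V$-geometrically ergodic* if it has an invariant probability measure $\pi$ with $\pi(V)<\infty$, and there are constants $C$ and $\rho<1$ such that

$$\|Q^n(x,\cdot)-\pi\|_V\le CV(x)\rho^n$$

for all $x$ and $n$. The property is unchanged if $V$ is replaced by a function bounded above and below by positive multiples of $V$.

A Gaussian kernel with continuous mean and continuous positive definite covariance is irreducible with respect to Lebesgue measure and aperiodic, and its compact sets are small (Hansen 2003, Theorem 3.1). Meyn and Tweedie (1993, Theorems 15.0.1 and 16.0.1) therefore give the following.

**Theorem A.1.** *Let $Q$ be such a kernel. Suppose that $QV\le\beta V+b1_B$ for a finite measurable function $V\ge1$, constants $\beta<1$ and $b<\infty$, and a compact set $B$. Then $Q$ is $V$-geometrically ergodic.*

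The second result is a consequence of the Tarski–Seidenberg theorem (Hörmander 1983, Appendix A.2).

**Theorem A.2.** *Let $f(R)$ be the supremum of a polynomial over the section at $R$ of a semi-algebraic set, and suppose that $f(R)$ is finite for large $R$. Then $f$ is semi-algebraic. Either it vanishes for large $R$, or $f(R)=cR^\alpha(1+o(1))$ for $R\to\infty$, with $c\ne0$ and $\alpha$ rational.*

## References

Chan, K.S. and Tong, H. (1985) On the use of the deterministic Lyapunov function for the ergodicity of stochastic difference equations. *Adv. Appl. Probab.*, **17**, 666–678.

Cline, D.B.H. and Pu, H.H. (1999) Geometric ergodicity of nonlinear time series. *Statist. Sinica*, **9**, 1103–1118.

Dalalyan, A.S. (2017) Theoretical guarantees for approximate sampling from smooth and log-concave densities. *J. Roy. Statist. Soc. Ser. B*, **79**, 651–676.

Durmus, A., Roberts, G.O., Vilmart, G. and Zygalakis, K.C. (2017) Fast Langevin based algorithm for MCMC in high dimensions. *Ann. Appl. Probab.*, **27**, 2195–2237.

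Fort, G., Meyn, S., Moulines, E. and Priouret, P. (2008) The ODE method for stability of skip-free Markov chains with applications to MCMC. *Ann. Appl. Probab.*, **18**, 664–707.

Fukasawa, M., Hirokane, M. and Kardaras, K. (2026) Error distribution of the local linearization method for stochastic differential equations with additive Brownian noise. Preprint, arXiv:2608.16256.

Hansen, N.R. (2003) Geometric ergodicity of discrete-time approximations to multivariate diffusions. *Bernoulli*, **9**, 725–743.

Hörmander, L. (1983) *The Analysis of Linear Partial Differential Operators II*. Berlin: Springer-Verlag.

Marquardt, D.W. (1963) An algorithm for least-squares estimation of nonlinear parameters. *J. Soc. Indust. Appl. Math.*, **11**, 431–441.

Mascarenhas, W.F. (2014) The divergence of the BFGS and Gauss Newton methods. *Math. Program.*, **147**, 253–276.

Mattingly, J.C., Stuart, A.M. and Higham, D.J. (2002) Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise. *Stochastic Process. Appl.*, **101**, 185–232.

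Meyn, S.P. and Tweedie, R.L. (1993) *Markov Chains and Stochastic Stability*. London: Springer-Verlag.

Meyn, S.P. and Tweedie, R.L. (1994) State-dependent criteria for convergence of Markov chains. *Ann. Appl. Probab.*, **4**, 149–168.

Ozaki, T. (1992) A bridge between nonlinear time series models and nonlinear stochastic dynamical systems: a local linearization approach. *Statist. Sinica*, **2**, 113–135.

Roberts, G.O. and Tweedie, R.L. (1996) Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli*, **2**, 341–363.

Stewart, G.W. (1989) On scaled projections and pseudoinverses. *Linear Algebra Appl.*, **112**, 189–193.

Stramer, O. and Tweedie, R.L. (1999) Langevin-type models I: Diffusions with given stationary distributions and their discretizations. *Methodol. Comput. Appl. Probab.*, **1**, 283–306.

Todd, M.J. (1990) A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Oper. Res.*, **38**, 1006–1018.
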